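# Nonnegative Affine Volterra Models with Jumps: A Classification, and the Lifetime of Jumps in Rough Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which time-homogeneous affine stochastic Volterra equations with jumps have a global solution in $\mathbb R^d_+$. Each Brownian motion and each jump mark may have its own kernel, with no monotonicity, continuity or diagonal structure. We assume locally square-integrable data, a strictly positive initial variance, and that no component is pushed down instantaneously by its own jumps. A nonnegative solution then exists if and only if the data pass an explicit resolvent test, and it is unique in law.

Under a nondegeneracy condition, automatic when $d=1$, the test takes a Lévy–Khintchine form. All kernels must be generated by one potential kernel, whose Lévy measure must dominate the delayed and cross effects of the state-dependent jumps.

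In the rough Heston model, upward self-exciting jumps of infinite variation with a common profile force unbounded paths. With size-dependent lifetimes, whose critical scaling we find, we obtain a nonnegative càdlàg affine variance for every Hurst index in $(0,1/2)$ and every jump activity index in $(1,2)$. We also solve Merton's problem with exponential utility, at every horizon, in the Heston-type markets built on these models.

## 1. Introduction

Closed-form solutions of Merton's problem [Mer69] under stochastic volatility usually rely on an affine variance process. In the Markov case the available models are known exactly. Kawazu and Watanabe [KW71] and Duffie, Filipović and Schachermayer [DFS03] gave necessary and sufficient conditions on the parameters.

Empirical work asks for more than the Markov class offers. Volatility appears rough [GJR18], and it appears to jump, with infinite variation [TT11]. Roughness is captured by affine Volterra processes [ALP19], for which Merton's problem is studied in [HW21, AD21, Gna26].

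Dro and Gnabeyeu [DG26] combine both features. They pass compensated jumps through the same kernel as the Brownian noise, postulate a nonnegative càdlàg solution, and compute optimal strategies. For the fractional kernel, however, such a jump produces an unbounded spike (see Section 5.5). The natural repair is to give the jumps bounded kernels of their own. This raises a question that precedes any optimization: *which combinations of kernels and jumps define a nonnegative variance?*

The existence results of [ALP19, AJ21, BLP24, AS25] give sufficient conditions, with one kernel per component shared by all sources of noise. Karbach and Kloster [KK26] treat uncompensated jumps of finite variation. Gatheral and Keller-Ressel [GK19] characterize the affine models among forward variance models driven by one Brownian motion, taking nonnegativity as given. The closest necessary condition that we know is due to Alfonsi [Alf25]. He characterizes the scalar kernels, finite at zero, that preserve the nonnegativity of deterministic sums of impulses.

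Potential kernels are known to arise in scaling limits of Hawkes processes [JR16, PZ24, Xu24b]. Particular mark-dependent kernels appear in Xu's equation for stable local times [Xu24a]. We prove a converse: nonnegativity itself forces a structure of this kind.

**Main contributions.**

(i) Under Assumption 2.1, Theorem 3.1 gives a necessary and sufficient condition for nonnegative solvability in any dimension. For nondegenerate data it extends the admissibility conditions of [DFS03] on the orthant, in the square-integrable case, to arbitrary convolution kernels.

(ii) Theorem 4.1 shows how roughness and upward self-exciting jumps can coexist. With a fractional kernel, the jumps that last longer than $t$ have total size $O(1/t)$ per unit of integrated variance. This order is attained by càdlàg models with jumps of infinite variation.

(iii) Theorem 3.4 solves the exponential utility problem in the whole class, for the variance swap liabilities allowed in [DG26]. It needs no exponential moment condition, and global solvability of the Riccati–Volterra system is proved.

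For necessity we use the changes of measure that arise in utility-based pricing. Forward variances must stay nonnegative under each of them, and they solve linear equations. For sufficiency we approximate by jump processes, an idea taken from [JR16, ACLP21].

**Organization of the work.** Section 2 sets up the equation. Section 3 states the classification and solves Merton's problem. Section 4 treats the rough Heston model. The proofs are in Section 5 and Appendix A.

**Notations.**

- $\mathcal M$ is the convolution ring of real measures of locally finite variation on $\mathbb R_+$, with unit $\delta$. Locally integrable functions are identified with measures. We write $\mathbf 1$ for the constant function, so that $(\mathbf 1*\mu)(t)=\mu[0,t]$.
- Titchmarsh's theorem [Tit26] states that $\inf\operatorname{supp}(\mu*\mu')=\inf\operatorname{supp}\mu+\inf\operatorname{supp}\mu'$. In particular, $\mathcal M$ is an integral domain.
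- For a matrix function $\Phi\in L^p_{\rm loc}$, $p\in\{1,2\}$, the measure $\delta I+\Phi$ has a convolution inverse $\delta I-R$ with $R\in L^p_{\rm loc}$ [GLS90, Chapter 2]. "Gronwall's lemma" means the resulting comparison for convolution inequalities.
- Inequalities hold entrywise and almost everywhere. $A_{\cdot i}$ is the $i$-th column of $A$, and $h(x)=e^x-1-x$.

## 2. Preliminaries: Affine Volterra models with general kernels and jumps

### 2.1 The stochastic Volterra equation

Let $\nu_0,\dots,\nu_d$ be $\sigma$-finite measures on a standard Borel space $E$, and put $\nu=\sum_i\nu_i$. Fix Borel sets $E_n\uparrow E$ with $\nu(E_n)<\infty$. With the convention $V^0\equiv1$, consider

$$
V_t=g(t)+\sum_{i=0}^d\int_0^tG_i(t-s)\sqrt{V^i_s}\,dW^i_s+\int_0^t\!\!\int_E\eta(e,t-s)\,\widetilde N(ds,de),\qquad t\ge0. \tag{1}
$$

The functions $g$ and $\eta$ take values in $\mathbb R^d$, and each $G_i$ takes values in $\mathbb R^{d\times m}$. All are Borel. We call $\eta(e)=\eta(e,\cdot)$ the *jump curve* of the mark $e$.

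A *nonnegative solution* is a predictable $\mathbb R^d_+$-valued process $V$ with locally integrable paths, on some stochastic basis, such that (1) holds $dt\otimes\mathbb P$-a.e. Here $(W^0,\dots,W^d)$ is a standard Brownian motion in $(\mathbb R^m)^{d+1}$, and $N$ is an integer-valued random measure with compensator

$$
\xi(V_t,de)\,dt,\qquad \xi(V_t,de)=\sum_{i=0}^dV^i_t\,\nu_i(de).
$$

**Assumption 2.1.**

(i) The functions $g$ and $k$ belong to $L^2_{\rm loc}$, where $k(t)^2=\sum_i|G_i(t)|^2+\int_E|\eta(e,t)|^2\nu(de)$.

(ii) As $t\downarrow0$, $g(t)\to V_0\in(0,\infty)^d$.

(iii) For $i=1,\dots,d$ and $\nu_i$-a.e. $e$, we have $\int_0^\varepsilon\eta^i(e,t)^-dt=o(\varepsilon)$ as $\varepsilon\downarrow0$.

The data are *nondegenerate* if no nonzero row $a\in\mathcal M^{1\times d}$ satisfies $a*g=0$, $a*G_i=0$ for all $i$, and $a*\eta(e)=0$ for $\nu$-a.e. $e$. This only excludes deterministic relations $a*V=0$, such as $V^1\equiv V^2$. For $d=1$ it follows from (ii).

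**Remark 2.2 (Drifts).** A drift $\int_0^tB(t-s)V_s\,ds$ with $B\in L^2_{\rm loc}$ adds no generality. By stochastic Fubini, convolution with $S=(\delta I-B)^{-1}$ gives an equivalent equation of the form (1), with data $S*g$, $S*G_i$ and $S*\eta(e)$. Assumption 2.1 is preserved, since the convolution of two $L^2_{\rm loc}$ functions is continuous and vanishes at zero.

### 2.2 Potential kernels

**Definition 2.3.** A *tail* is a matrix measure $\mathsf L=\operatorname{diag}(\ell)\,\delta+L(t)\,dt$ with $\ell\in\mathbb R^d_+$ and $L\in L^1_{\rm loc}(\mathbb R_+)$, such that the entries of $L$ are right-continuous and nonincreasing on $(0,\infty)$, and nonpositive off the diagonal. Its *Lévy measure* $\Pi$ is given by

$$
\Pi_{ii}=-dL_{ii}\ \text{ on } I_{ii}:=(0,\infty),\qquad \Pi_{ji}[0,t]=-L_{ji}(t)\ \text{ on } I_{ji}:=[0,\infty)\quad(j\ne i).
$$

A *potential kernel* is a nonnegative $\kappa\in\mathcal M^{d\times d}$ such that $\kappa*\mathsf L=\mathbf 1I$ for some tail $\mathsf L$.

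Since $\mathcal M$ is an integral domain, $\mathsf L$ is unique and $\mathsf L*\kappa=\mathbf 1I$. For $d=1$ and $L\ge0$, these are the potential measures of killed subordinators, that is, the completely positive kernels of Clément and Nohel [CN81].

## 3. The classification and Merton's problem

### 3.1 The criterion for nonnegativity

Given curves $K_1,\dots,K_d\in L^2_{\rm loc}(\mathbb R_+;\mathbb R^d)$, define

$$
(\Phi_n)_{\cdot i}=nK_i+\int_{E_n}\eta(e)\,\nu_i(de),\qquad U_n=(\delta I+\Phi_n)^{-1},\qquad g_n=g-\mathbf 1*\!\int_{E_n}\eta(e)\,\nu_0(de).
$$

**Theorem 3.1.** *Consider the following statements.*

**(a)** *Equation (1) has a nonnegative solution.*

**(b)** *We have $G_0=0$ and $G_i=K_ia_i^\top$ for $i\ge1$, with unit vectors $a_i\in\mathbb R^m$ and curves $K_i$ such that, for all $n\ge1$, all $i$ and $\nu$-a.e. $e$,*

$$
U_n*K_i\ge0,\qquad U_n*\eta(e)\ge0,\qquad U_n*g_n\ge0. \tag{2}
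$$

**(c)** *There are a potential kernel $\kappa$ with Lévy measure $\Pi$, vectors $\sigma_i\in\mathbb R^m$, and nonnegative $\mu_g,\mu_e\in\mathcal M^d$, measurable in $e$, such that for $1\le i,j\le d$ and $\nu$-a.e. $e$,*

$$
G_0=0,\qquad G_i=\kappa_{\cdot i}\,\sigma_i^\top,\qquad \eta(e)=\kappa*\mu_e,\qquad g=\kappa*\mu_g, \tag{3}
$$

$$
\int_E\mu^j_e\,\nu_i(de)\le\Pi_{ji}\quad\text{on }I_{ji}, \tag{4}
$$

$$
\mathbf 1*\!\int_E\mu_e\,\nu_0(de)\le\mu_g. \tag{5}
$$

*Under Assumption 2.1, (a) and (b) are equivalent. If the data are also nondegenerate, all three statements are equivalent.*

*Under Assumption 2.1(i) alone, (c) $\Rightarrow$ (b) $\Rightarrow$ (a), and (b) implies that the law of $V$ in $L^1_{\rm loc}$ is unique.*

Thus each variance $V^i$ carries at most one Brownian factor. For example, a rough kernel and an exponential kernel cannot act on independent Brownian motions scaled by the same $\sqrt V$.

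The measure $\mu_e$ records where and when a jump injects mass. A jump generated by $V^i$ may inject any amount into the same component immediately. Everything else must fit under $\Pi$. This resembles the split into local and nonlocal branching for superprocesses [DKS94], but here the nonlocal part may have infinite total mass.

For $\kappa(dt)=e^{tD}dt$ and $\mu_e=x(e)\delta$, inequality (4) reads $\int x^j\,d\nu_i\le D_{ji}$ for $j\ne i$. This is the condition of [DFS03].

Assumption 2.1(iii) cannot simply be removed. A pure death process started at an integer solves an equation as in Remark 2.2, with $\eta=B=-1$. The assumption is automatic, however, if the model can start arbitrarily close to zero.

**Proposition 3.2.** *Under Assumption 2.1(i)–(ii), statement (a) implies $g+\eta(e)\ge0$ for $\nu$-a.e. $e$. Hence (iii) holds if, for fixed $G_i$, $\eta$ and $\nu_i$, there are nonnegative solutions for such curves $g$ with arbitrarily small $|V_0|$.*

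### 3.2 Diagonal completely monotone kernels

Let $K$ be diagonal, with nonzero completely monotone diagonal entries in $L^2_{\rm loc}$. By [GLS90, Theorem 5.5.4], $K$ is a potential kernel with a diagonal tail $\mathsf L$. Let $D\in\mathbb R^{d\times d}$, and let $\sigma$ be diagonal with positive diagonal entries. Consider

$$
V_t=g(t)+\int_0^tK(t-s)\Big(DV_s\,ds+\sigma\sqrt{\operatorname{diag}V_s}\,dW_s\Big)+\int_0^t\!\!\int_E\eta(e,t-s)\widetilde N(ds,de). \tag{6}
$$

**Corollary 3.3.** *Under Assumption 2.1, equation (6) has a nonnegative solution if and only if $g=K*\mu_g$ and $\eta(e)=K*\mu_e$ $\nu$-a.e., for nonnegative measures satisfying (5) and*

$$
\int_E\mu_e^i\,\nu_i(de)\le-dL_{ii}\ \text{ on }(0,\infty),\qquad \int_E\mu_e^j\,\nu_i(de)\le D_{ji}\,\delta\quad(j\ne i). \tag{7}
$$

The model of [DG26] with constant volatility of volatility has $\eta(e,t)=K(t)x(e)$ with $x\ge0$. Take $g=V_0+K*\mu$, with $V_0>0$ and $\mu$ a locally bounded function. A nonnegative solution then exists exactly when

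$$
D_{ji}\ge\int x^j\,d\nu_i\quad(j\ne i),\qquad V_0^iL_{ii}(t)+\mu^i(t)\ge\int x^i\,d\nu_0\quad\text{for all $i$ and a.e. }t .
$$

### 3.3 Optimal strategy for exponential utility

Assume (b), and write $W^i$ for the scalar Brownian motion $a_i^\top W^i$. The discounted stock prices follow

$$
\frac{dS^i_t}{S^i_t}=\theta_iV^i_t\,dt+\sqrt{V^i_t}\,dB^i_t,\qquad B^i=\rho_iW^i+\sqrt{1-\rho_i^2}\,B^{\perp,i},
$$

where $B^\perp$ is a further, independent Brownian motion. Holding the amounts $\pi$ gives the wealth $X^\pi=x_0+\sum_i\int\pi^i\,dS^i/S^i$. A predictable integrand $\pi$ is *admissible* if it is bounded or if $X^\pi$ is bounded below.

Fix $T,\gamma>0$ and a liability $\Xi=\int_0^T\zeta(T-t)^\top V_t\,dt$, where $\zeta$ is bounded and Borel with $\zeta_i\le\theta_i^2/(2\gamma)$. The Riccati–Volterra system for $w:[0,T]\to\mathbb R^d$ is

$$
\begin{gathered}
w^i=\frac{\theta_i^2}2-\gamma\zeta_i-\theta_i\rho_ip_i-\frac{1-\rho_i^2}2\,p_i^2-\int_Eh(-q(e,\cdot))\,\nu_i(de),\\
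p_i=w^\top*K_i,\qquad q(e,\cdot)=w^\top*\eta(e).
\end{gathered} \tag{8}
$$

**Theorem 3.4.** *Suppose that Assumption 2.1(i) and (b) hold. Then (8) has a unique bounded solution with $p_i\ge0$ and $q\ge0$. The strategy*

$$
\pi^{*,i}_t=\gamma^{-1}\big(\theta_i-\rho_ip_i(T-t)\big)
$$

*maximizes $\mathbb E[-\gamma^{-1}e^{-\gamma(X^\pi_T-\Xi)}]$ over admissible $\pi$. The maximum is $-\gamma^{-1}e^{-\gamma x_0+Y(\zeta)}$, where*

$$
Y(\zeta)=-(w^\top*g)(T)+\int_0^T\!\!\int_Eh(-q(e,t))\,\nu_0(de)\,dt .
$$

In particular, the indifference buying price of a variance swap with bounded weight $\chi\ge0$ is $(Y(0)-Y(-\chi))/\gamma$.

## 4. Application: The case of a rough Heston volatility with jumps

Let $d=1$ and $\alpha=H+\frac12\in(\frac12,1)$. The fractional kernel, its tail and its Lévy measure are

$$
K(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad L(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad \Pi(dt)=\frac{\alpha}{t}L(t)\,dt .
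$$

Consider (6) with $g=V_0+K*\mu_0$, for constants $V_0>0$ and $\mu_0\ge0$. We take the jumps upward and self-exciting: $\eta\ge0$, $\nu_0=0$ and $\nu=\nu_1$. Assumption 2.1(i) is in force.

By Corollary 3.3, a nonzero jump curve cannot be integrable on $\mathbb R_+$. Exponentially decaying jumps are therefore impossible, however small and rare they are. A usable bounded profile is

$$
J=K*(L\,1_{[0,1]}),\qquad J(t)=\frac{\sin\pi\alpha}{\pi}\int_0^{1\wedge(1/t)}u^{-\alpha}(1-u)^{\alpha-1}du .
$$

It equals $1$ on $[0,1]$ and then decreases to zero.

**Theorem 4.1.** *In this setting the following hold.*

1. *Let $\eta(e,t)=x(e)\varphi(t)$, with $x\ge0$, $\varphi\neq0$ and $\int x\,d\nu=\infty$. If a nonnegative solution exists, then $\varphi$ is a multiple of $K$, and almost surely $V$ is not locally bounded.*

2. *Let $x,\tau\ge0$ be Borel functions such that $x(e)/2\le\eta(e,t)\le x(e)$ for $t<\tau(e)$. If a nonnegative solution exists, then*
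$$
\int_{\{\tau>t\}}x(e)\,\nu(de)\le\frac{(1-\alpha)\,4^{1/(1-\alpha)}}{t},\qquad t>0. \tag{9}
$$

3. *Let $\beta\in(1,2)$ and $b,c>0$. Take $E=(0,1]$, $\nu(dx)=c\,x^{-1-\beta}dx$ and $\eta(x,t)=xJ(t/x^b)$. A nonnegative solution exists if and only if*
$$
c\,t\,\big(t^{-(\beta-1)/b}-1\big)\le\alpha(\beta-1)\qquad\text{for all }t\in(0,1). \tag{10}
$$
*This fails for every $c$ when $b<\beta-1$. It holds when $b\ge\beta-1$ and $c\le\alpha(\beta-1)$.*

4. *Under (10), $V$ has a càdlàg version whose jumps are the marks of $N$. For $r,T>0$, almost surely $\sum_{t\le T}|\Delta V_t|^r<\infty$ if and only if $r>\beta$. For each $t$, $\mathbb E|V_{t+u}-V_t|^2\asymp u^{2H}$ as $u\downarrow0$.*

In this family a jump of size $x$ may live for a time $x^{\beta-1}$, and no smaller exponent is possible. The critical exponent does not depend on $H$. At $b=\beta-1$ the order $1/t$ in (9) is attained as $t\downarrow0$.

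## 5. Proofs of the main results

▷ *Preliminaries.* Assumption 2.1(i) holds throughout. A *tilt* on $[0,T]$ consists of bounded Borel functions

$$
\vartheta_i:[0,T]\to\mathbb R^m,\qquad y_i:[0,T]\times E\to[-1,\infty),\qquad i=0,\dots,d,
$$

with $\sup_s\int y_i(s,e)^2\nu_i(de)<\infty$. It has the drift curves

$$
\varphi_i^s(t)=G_i(t)\vartheta_i(s)+\int_Ey_i(s,e)\,\eta(e,t)\,\nu_i(de),
$$

which satisfy $|\varphi^s_i|\le Ck$. The localization in the next proof is the usual one; compare [ALP19, Lemma 7.3].

**Lemma 5.1 (Tilted means).** *Let $V$ be a nonnegative solution. Given a tilt, put*

$$
y(s,e)=\sum_{i=0}^dy_i(s,e)\frac{V^i_s\,d\nu_i}{d\xi(V_s,\cdot)}(e),\qquad \mathcal L=\sum_{i=0}^d\int\sqrt{V^i}\,\vartheta_i^\top dW^i+\iint y\,d\widetilde N .
$$

*Then $\mathcal E(\mathcal L)$ is a martingale on $[0,T]$. Under $\mathbb Q=\mathcal E(\mathcal L)_T\cdot\mathbb P$, the mean $v(t)=\mathbb E^{\mathbb Q}V_t$ is integrable and, with $v^0\equiv1$, solves*

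$$
v(t)=g(t)+\sum_{i=0}^d\int_0^t\varphi_i^s(t-s)\,v^i(s)\,ds. \tag{11}
$$

*In particular, the unique integrable solution of (11) is nonnegative.*

*Proof.* The function $y$ is a convex combination of the $y_i$. Hence it is bounded, $y\ge-1$, and $d\langle\mathcal L\rangle\le C(1+|V|)\,dt$. Let $T_n=T\wedge\inf\{t:\int_0^t|V|\ge n\}$. The bracket of $\mathcal L^{T_n}$ is bounded, so $\mathcal E(\mathcal L)^{T_n}$ is a square-integrable martingale. It defines a probability $\mathbb Q_n\ll\mathbb P$.

Fix $t$. By Girsanov's theorem [JS03, III.3.11 and III.3.24], the stochastic integrals in (1), stopped at $T_n$, equal under $\mathbb Q_n$

$$
\sum_i\int_0^{t\wedge T_n}\varphi^s_i(t-s)V^i_s\,ds
$$

plus the value of a local martingale with bracket at most $C\int_0^{t\wedge T_n}k(t-s)^2(1+|V_s|)\,ds$. So the integrable function $u_n(t)=\mathbb E^{\mathbb Q_n}[|V_t|1_{t\le T_n}]$ satisfies

$$
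u_n\le|g|+1+C(k+k^2)*(1+u_n).
$$

Gronwall's lemma gives $\int_0^Tu_n\le C'$ uniformly in $n$. Thus $\mathbb Q_n(T_n<T)\le C'/n$, and $\mathbb E\,\mathcal E(\mathcal L)_T\ge\mathbb Q_n(T_n=T)\to1$.

Monotone convergence now gives $\mathbb E^{\mathbb Q}\int_0^T|V|\le C'$. For a.e. $t$ the unstopped local martingale is therefore square integrable under $\mathbb Q$. Taking expectations yields (11). ∎

The zero tilt gives

$$
\mathbb EV_t=g(t),\qquad \mathbb E|V_t-g(t)|^2\le\big(k^2*(1+|g|)\big)(t)\qquad\text{for a.e. }t. \tag{12}
$$

Call a row $j$ of a tail *finite* if $\ell_j=0$ and $L_{jj}(0+)<\infty$.

**Lemma 5.2 (Positivity).** *Let $\mathsf L$ be a tail. Suppose that some $z\in\mathbb R^d_+$ satisfies $\sum_iL_{ji}(0+)z_i>0$ for every finite row $j$. If $x\in L^1_{\rm loc}$ and $\mathsf L*x=\mathbf 1*\mu$ with $\mu\ge0$, then $x\ge0$.*

*Proof.* For a finite row the hypothesis forces $z_j>0$ and $L_{jj}(0+)>0$. So for every $j$,

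$$
\lambda\mapsto\lambda\Big(\ell_j+\int_0^\infty e^{-\lambda t}L_{jj}^+(t)\,dt\Big)
$$

is a nonzero Bernstein function. Its reciprocal is completely monotone [SSV12, Chapter 3], hence the Laplace transform of a measure $u_j\ge0$. We have $u_j*(\ell_j\delta+L_{jj}^+)=\mathbf 1$. Letting $\lambda\to\infty$ shows that $u_j(\{0\})=1/L_{jj}(0+)$ for a finite row, and $u_j(\{0\})=0$ otherwise.

Put $u=\operatorname{diag}(u_j)$, and define a matrix measure $\Lambda\ge0$ by $\Lambda[0,t]=\operatorname{diag}(L_{jj}^+(t))-L(t)$. The equation becomes

$$
x=u*\mu+u*\Lambda*x.
$$

The matrix $Q=(u*\Lambda)(\{0\})$ vanishes outside the finite rows, and $(Qz)_j<z_j$ on those rows. Its spectral radius is therefore less than one. The same holds for $\int_{[0,T]}e^{-\lambda t}(u*\Lambda)(dt)$ when $\lambda$ is large. Hence the Neumann series for $x$ converges in $L^1[0,T]$, and its terms are nonnegative. ∎

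### 5.1 Proof of Theorem 3.1: (a) implies (b)

Let $\mathcal C$ be the set of matrices $\Phi=(\varphi_1,\dots,\varphi_d)$ arising from tilts that do not depend on time. Define

$$
\mathcal G=\{\varphi\in L^1_{\rm loc}:(\delta I-\Phi)^{-1}*\varphi\ge0\ \text{ for all }\Phi\in\mathcal C\}.
$$

This is a closed convex cone. Since $0\in\mathcal C$, its elements are nonnegative, and $\mathcal G\cap(-\mathcal G)=\{0\}$.

**Step 1** (*A short, strong tilt*). Fix $i\in\{0,\dots,d\}$. Let $\varphi$ be either $G_i\vartheta$ with $\vartheta\in\mathbb R^m$, or $\int_A\eta\,d\nu_i$ with $\nu(A)<\infty$.

On $[0,\varepsilon]$, give factor $i$ the drift curve $\lambda\varphi$, where $\lambda>0$, and leave the other factors untilted. After time $\varepsilon$, apply any $\Phi\in\mathcal C$. By Lemma 5.1, the solution of

$$
v=g+\varphi*(\lambda v^i1_{[0,\varepsilon]})+\Phi*(v1_{(\varepsilon,\infty)}) \tag{13}
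$$

is nonnegative. The mass $c(\lambda,\varepsilon)=\lambda\int_0^\varepsilon v^i$ does not depend on $\Phi$. We claim that

$$
\limsup_{\varepsilon\downarrow0}\ \sup_{\lambda>0}c(\lambda,\varepsilon)=\infty\quad\Longrightarrow\quad\varphi\in\mathcal G. \tag{14}
$$

Choose $\varepsilon_n\to0$ and $\lambda_n$ with $c_n=c(\lambda_n,\varepsilon_n)\to\infty$. Dividing (13) by $c_n$ gives functions $x_n\ge0$ with

$$
x_n=g/c_n+\varphi*r_n+\Phi*(x_n1_{(\varepsilon_n,\infty)}),
$$

where $r_n$ is a probability density on $[0,\varepsilon_n]$. Let $x=(\delta I-\Phi)^{-1}*\varphi$. Then

$$
|x_n-x|\le\big|g/c_n+\varphi*r_n-\varphi-\Phi*(x1_{[0,\varepsilon_n]})\big|+|\Phi|*|x_n-x|.
$$

The first term tends to zero in $L^1_{\rm loc}$. Gronwall's lemma gives $x_n\to x$, so $x\ge0$. This proves (14).

For $i=0$ we have $c=\lambda\varepsilon$, so (14) always applies. Thus $\pm G_0\vartheta\in\mathcal G$ for all $\vartheta$, which gives $G_0=0$. Likewise $\int_A\eta\,d\nu_0\in\mathcal G$.

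**Step 2** (*Brownian kernels*). Let $i\ge1$ and $\varphi=G_i\vartheta$. Suppose that neither $\varphi$ nor $-\varphi$ belongs to $\mathcal G$. By (14), there is $\varepsilon>0$ for which the masses are bounded in $\lambda$ for both signs.

Along sequences $\lambda\to\infty$, the measures $\lambda v^i1_{[0,\varepsilon]}dt$ converge weakly to measures $r_\pm\ge0$, while $v^i\to0$ in $L^1[0,\varepsilon]$. The $i$-th row of (13) gives

$$
g^i+\varphi^i*r_+=0=g^i-\varphi^i*r_-\qquad\text{on }[0,\varepsilon).
$$

Since $g^i>0$ near zero, the supports of $\varphi^i$ and $r_+$ contain zero. But $\varphi^i*(r_++r_-)=0$ on $[0,\varepsilon)$, contrary to Titchmarsh's theorem.

The vector space $X=\{G_i\vartheta:\vartheta\in\mathbb R^m\}$ is therefore contained in $\mathcal G\cup(-\mathcal G)$. If $\dim X\ge2$, the connected set $X\setminus\{0\}$ would be the union of two disjoint, nonempty, relatively closed sets. Hence $\dim X\le1$, and $G_i=K_ia_i^\top$ with $K_i\in\mathcal G$ and $|a_i|=1$.

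**Step 3** (*Jump curves*). Let $i\ge1$. By Assumption 2.1(iii), the sets

$$
A_r=E_r\cap\Big\{e:\sup_{\varepsilon\le1}\varepsilon^{-1}\!\int_0^\varepsilon\eta^i(e,t)^-dt\le r\Big\},\qquad r\in\mathbb N,
$$

exhaust $E$ up to a $\nu_i$-null set. Take a Borel set $A\subset A_r$ and $\varphi=\int_A\eta\,d\nu_i$. By dominated convergence, $\int_0^\varepsilon(\varphi^i)^-=o(\varepsilon)$. Integrating the $i$-th row of (13) over $[0,\varepsilon]$ gives

$$
c(\lambda,\varepsilon)\Big(\lambda^{-1}+\int_0^\varepsilon(\varphi^i)^-\Big)\ge\int_0^\varepsilon g^i\sim V_0^i\,\varepsilon .
$$

So (14) applies, and $\varphi\in\mathcal G$.

**Step 4** (*Conclusion*). The tilt $\vartheta_i=-na_i$, $y_i=-1_{E_n}$ shows that $-\Phi_n\in\mathcal C$. Hence $U_n*K_i\ge0$. Also $\int_AU_n*\eta(e)\,\nu_i(de)\ge0$ for all the sets $A$ in Steps 1 and 3, so $U_n*\eta(e)\ge0$ for $\nu$-a.e. $e$.

Finally, add $y_0=-1_{E_n}$ to this tilt. The solution of (11) is then $U_n*g_n$, which is therefore nonnegative. ∎

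### 5.2 Proof of Theorem 3.1: (b) implies (a)

By (2), $R_n:=U_n*\Phi_n\ge0$. Since $U_n=\delta I-R_n$, we obtain

$$
\mathcal U_n:=\delta I+\Phi_n=\sum_{r\ge0}R_n^{*r}\ge0. \tag{15}
$$

In particular, $K_i\ge0$ and $\eta(e)\ge0$. By the Borel isomorphism theorem we may relabel the marks so that $E\subset(0,1]$ and $\int e^2\nu(de)<\infty$.

**Step 1** (*Hawkes approximation*). We construct a point measure $N^n$ with intensity $1_{E_n}(e)\,\xi(V^n_t,de)$ and counting processes $P^{n,i}$ with intensities $n^2V^{n,i}_t$, without common jumps, such that

$$
V^n_t=(U_n*g_n)(t)+\int_{(0,t)\times E_n}\!(U_n*\eta(e))(t-s)\,N^n(ds,de)+\sum_{i=1}^d\frac1n\int_{(0,t)}(U_n*K_i)(t-s)\,dP^{n,i}_s .
$$

All curves here are nonnegative. Picard iteration by thinning fixed Poisson measures, as in [BM96], is therefore increasing. The means of the iterates are bounded by the solution of $v=U_n*g+R_n*v$, which is $g$. So the limit is a nonexplosive solution.

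Put $A^{n,i}=\int_0^\cdot V^{n,i}_sds$ and $M^{n,i}=P^{n,i}/n-nA^{n,i}$, so that $\langle M^{n,i}\rangle=A^{n,i}$. Convolution with $\mathcal U_n$ gives

$$
V^n_t=g(t)+\sum_{i=1}^d\int_0^tK_i(t-s)\,dM^{n,i}_s+\int_0^t\!\!\int_E\eta(e,t-s)\,\widetilde N^n(ds,de). \tag{16}
$$

Thus (12) holds for $V^n$, and $(V^n)$ is bounded in $L^2(\Omega\times[0,T])$ for each $T$.

**Step 2** (*The limiting noise*). The $L^2$ bound makes $(A^n)$ tight in the space of continuous functions. Put $Y^n=\iint e\,d\widetilde N^n$. The brackets of $(M^n,Y^n)$ are $C$-tight, so these martingales are tight [JS03, VI.4.13].

Let $(A,M,Y)$ be a limit in law along a subsequence, with its augmented natural filtration. By lower semicontinuity of the $H^1$ norm, $A=\int_0^\cdot V_sds$ for a predictable $V\ge0$. Uniform integrability gives $\mathbb EV=g$.

Fix $(u,v)\in\mathbb R^d\times\mathbb R$. Set $u_0=0$, $A^{n,0}_t=t$ and $Z^n=\exp(\mathrm i u^\top M^n+\mathrm ivY^n)$. Then

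$$
Z^n-\sum_{j=0}^d\Big(n^2h(\mathrm iu_j/n)+\int_{E_n}h(\mathrm ive)\,\nu_j(de)\Big)\int_0^\cdot Z^n\,dA^{n,j}
$$

is a martingale, bounded in $L^2$ on compact intervals uniformly in $n$. The martingale property passes to the limit, with coefficients $-u_j^2/2+\int h(\mathrm ive)\,\nu_j(de)$.

By [JS03, II.2.42], $M$ is a continuous local martingale with $\langle M^i,M^j\rangle=1_{i=j}A^i$, and the jump measure $N$ of $Y$ has compensator $\xi(V_t,de)\,dt$. On an extension of the space, $M^i=\int\sqrt{V^i}\,a_i^\top dW^i$.

**Step 3** (*The limiting equation*). Let $\chi$ be bounded with compact support. Testing (16) against $\chi$ gives

$$
\int\chi^\top dA^n=\int\chi^\top g\,dt+\sum_i\int b_i\,dM^{n,i}+\iint b\,d\widetilde N^n, \tag{17}
$$

where $b_i(s)=\int\chi(s+t)^\top K_i(t)\,dt$ and $b(s,e)=\int\chi(s+t)^\top\eta(e,t)\,dt$.

Approximate $b_i$ by step functions in $L^2(g^i(s)\,ds)$. Approximate $b$ in $L^2(\xi(g(s),de)\,ds)$ by sums of products of a step function of $s$ and a function in $C_c((0,1])$. For such integrands, both sides of (17) converge jointly in law, since $Y$ has no fixed jump times.

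By the isometry and $\mathbb EV^n=\mathbb EV=g$, the approximation errors are small in $L^2$, uniformly in $n$ and for the limit. Hence (17) holds for $(A,M,N)$. Stochastic Fubini and a countable family of test functions give (1). ∎

### 5.3 Proof of Theorem 3.1: conditions (b) and (c)

**Step 1** (*(c) implies (b)*). Take $K_i=|\sigma_i|\kappa_{\cdot i}$. Then $\Phi_n=\kappa*M$, where

$$
M_{\cdot i}=n|\sigma_i|\,\delta I_{\cdot i}+\int_{E_n}\mu_e\,\nu_i(de).
$$

The measure $M$ is locally finite because no column of $\kappa$ vanishes. By (4), $\mathsf L'=\mathsf L+\mathbf 1*M$ is a tail. It has the same finite rows as $\mathsf L$, and $L'\ge L$.

Put $z_i=\sum_r\kappa_{ir}(\{0\})$. Letting $t\downarrow0$ in a finite row $j$ of $\mathsf L*\kappa=\mathbf 1I$ gives $\sum_iL_{ji}(0+)z_i=1$. So $\mathsf L'$ satisfies the hypothesis of Lemma 5.2.

If $\varphi=\kappa*\mu\in L^1_{\rm loc}$ with $\mu\ge0$, then $x=U_n*\varphi$ solves $\mathsf L'*x=\mathbf 1*\mu$. Hence $x\ge0$. By (3) and (5), this applies to $K_i$, $\eta(e)$ and $g_n$.

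For the converse, assume (b), Assumption 2.1(ii) and nondegeneracy.

**Step 2** (*Construction of $\kappa$*). Let $C_n$ be diagonal with entries $(\mathcal U_n)_{ii}[0,1]$, and put $\kappa_n=\mathcal U_nC_n^{-1}$. Thus $\kappa_n\ge0$ and $(\kappa_n)_{ii}[0,1]=1$.

Fix $i$. Let $R'$ be $R_n$ with its $i$-th column replaced by zero, and let $\mathcal U'=\sum_{r\ge0}R'^{*r}$. By (2), $U_n*g\ge0$, so $f=\mathcal U'*U_n*g\ge0$. The resolvent identity $\mathcal U_n=\mathcal U'+\mathcal U_n*(R_n-R')*\mathcal U'$ gives

$$
g=f+(\mathcal U_n-\delta I)_{\cdot i}*f^i .
$$

Hence $g^j\ge(\mathcal U_n)_{ji}*f^i$, with equality for $j=i$. Integrating the inequality over $[0,T+1]$ and the equality over $[0,1]$ yields

$$
(\kappa_n)_{ji}[0,T]\le\int_0^{T+1}g^j\Big/\int_0^1g^i .
$$

Along a subsequence, $\kappa_n$ therefore converges vaguely to some $\kappa\ge0$. We use below that convolution on $\mathbb R_+$ is vaguely continuous on locally bounded families of measures.

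**Step 3** (*Representation of the data*). Let $\varphi\in L^1_{\rm loc}$ satisfy $U_n*\varphi\ge0$ for all large $n$. Then $\mu_n[\varphi]:=C_nU_n*\varphi$ is nonnegative, and $\kappa_n*\mu_n[\varphi]=\varphi$. Its $j$-th component has mass at most $\int_0^{T+1}\varphi^j$ on $[0,T]$. So vague limit points exist, and each of them satisfies $\kappa*\mu=\varphi$.

This applies to $g$, $K_i$ and almost every $\eta(e)$. If the convolution determinant of $\kappa$ vanished, some nonzero row $a$ would satisfy $a*\kappa=0$. It would annihilate all the data, contrary to nondegeneracy. So $\mu\mapsto\kappa*\mu$ is injective, and $\mu_n[\varphi]$ converges to a unique limit $\mu[\varphi]\ge0$.

Set $\mu_g=\mu[g]$ and $\mu_e=\mu[\eta(e)]$. The latter is measurable in $e$, as a pointwise limit. For $n\ge r$, (2) gives $U_n*g_r\ge U_n*g_n\ge0$. By injectivity,

$$
\mu_g-\mathbf 1*\!\int_{E_r}\mu_e\,\nu_0(de)=\mu[g_r]\ge0.
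$$

Letting $r\to\infty$ proves (5).

**Step 4** (*The tail*). Put $L_n(t)=C_n\big(I-\int_0^tR_n\big)$. This is a tail, and $\kappa_n*L_n=\mathbf 1I$. Let $s_n=\sum_i\int_0^1(L_n)_{ii}^+$.

Since $\kappa_n*L_n^-\le\kappa_n*L_n^+$ and $(\kappa_n)_{jj}[0,1]=1$, Step 2 gives

$$
\int_0^T|L_n^-|\le C_T\int_0^{T+1}|L_n^+|\le C'_Ts_n .
$$

By monotonicity, $L_n^-/(1+s_n)$ is uniformly bounded on compact subsets of $[0,\infty)$, and $L_n^+/(1+s_n)$ on compact subsets of $(0,\infty)$. Helly's theorem gives a subsequence along which $L_n/(1+s_n)$ converges a.e., and vaguely as a measure. Mass can concentrate only at zero, on the diagonal and with positive sign. The vague limit is therefore a tail.

If $s_n\to\infty$ along such a subsequence, the limit satisfies $\sum_i(\ell_i+\int_0^1L_{ii}^+)=1$ and is annihilated by $\kappa$. This contradicts injectivity. So $(s_n)$ is bounded. Along a subsequence, $L_n$ itself converges in the same sense to a tail $\mathsf L$ with $\kappa*\mathsf L=\mathbf 1I$. Thus $\kappa$ is a potential kernel.

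**Step 5** (*The inequality for the jumps*). The Lévy measures $\Pi_n=C_nR_n$ converge vaguely to $\Pi$, entry by entry, on the sets $I_{ji}$. Since $R_n=U_n*\Phi_n$,

$$
(\Pi_n)_{\cdot i}=n\,\mu_n[K_i]+\int_{E_n}\mu_n[\eta(e)]\,\nu_i(de).
$$

Test the $j$-th component against a nonnegative function in $C_c(I_{ji})$. Fatou's lemma gives (4). Because of the factor $n$, the $j$-th component of $\mu[K_i]$ must vanish on $I_{ji}$. So $\mu[K_i]$ is a multiple of $\delta I_{\cdot i}$, and $K_i$ is a multiple of $\kappa_{\cdot i}$. This completes (3). ∎

Uniqueness in law is proved at the end of Section 5.4.

### 5.4 Proofs of Proposition 3.2, Corollary 3.3 and Theorem 3.4

**Proof of Proposition 3.2.** By (12), $\varepsilon^{-1}\int_0^\varepsilon V_t\,dt\to V_0$ in $L^2$. Hence, almost surely,

$$
\int_0^\varepsilon V^i_t\,dt>0\qquad\text{for all $i$ and all }\varepsilon>0. \tag{18}
$$

The forward curve $F_t=\mathbb E[V\mid\mathcal F_t]$ is a nonnegative càdlàg martingale in $L^2[0,T]$. By (1), $F_0=g$, and an atom $(t,e)$ of $N$ adds to it the curve $\eta(e,\cdot-t)1_{(t,T]}$. So the predictable set on which

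$$
F_{t-}+\eta(e,\cdot-t)1_{(t,T]}\ge0
$$

fails is null for $N$, and hence for its compensator.

Fix $i\in\{0,\dots,d\}$. By (18), we can choose $\omega$ and $t_n\downarrow0$ such that this inequality holds at each $t_n$ for $\nu_i$-a.e. $e$. In the limit, $g+\eta(e)\ge0$. For $i\ge1$ this gives $\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\int_0^\varepsilon\eta^i(e,t)^-dt\le V^i_0$, which proves the second assertion. ∎

**Proof of Corollary 3.3.** Remove the drift with $S=(\delta I-KD)^{-1}$, and put $\kappa^\circ=S*K$. Then $\kappa^\circ*(\mathsf L-\mathbf 1D)=\mathbf 1I$, so the data are nondegenerate. Moreover, $S*\varphi=\kappa^\circ*\mu$ if and only if $\varphi=K*\mu$.

Suppose that a solution exists. By (3), the columns of $\kappa$ and $\kappa^\circ$ are proportional. The factors are positive, because $\kappa^\circ_{ii}>0$ near zero. Condition (c) is invariant under positive rescaling of columns, so we may take $\kappa=\kappa^\circ$. Its tail is $\mathsf L-\mathbf 1D$, and (4) becomes (7).

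Conversely, (7) gives $D_{ji}\ge0$ for $j\ne i$, so $\mathsf L-\mathbf 1D$ is a tail. It has no finite row, since $K$ has no atom at zero. Lemma 5.2 gives $\kappa^\circ\ge0$, and (c) holds. ∎

**Proof of Theorem 3.4.** Existence and uniqueness for (8) follow from Proposition A.1. Below, $w$, $p_i$, $q$ and $\zeta$ are evaluated at $T-t$. By (1) and stochastic Fubini,

$$
\int_0^Tw^\top V\,dt=(w^\top*g)(T)+\sum_i\int_0^Tp_i\sqrt{V^i}\,dW^i+\int_0^T\!\!\int_Eq\,d\widetilde N. \tag{19}
$$

Define

$$
Z=\mathcal E\Big(-\sum_i\int\sqrt{V^i}\,\big(\gamma\pi^{*,i}dB^i+p_i\,dW^i\big)+\iint(e^{-q}-1)\,d\widetilde N\Big).
$$

We have $0\le q(e,\cdot)\le C\|\eta(e)\|_{L^1[0,T]}$. So Lemma 5.1 applies, once $B^\perp$ is included among the Brownian motions with a zero kernel. Thus $\mathbb Q=Z_T\cdot\mathbb P$ is a probability, and $\mathbb E^{\mathbb Q}\int_0^T|V|<\infty$.

Since $\gamma\pi^{*,i}+\rho_ip_i=\theta_i$, identity (19) gives

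$$
\begin{aligned}
\log Z_T={}&-\gamma\sum_i\int_0^T\pi^{*,i}\sqrt{V^i}\,dB^i-Y(\zeta)\\
&-\sum_i\int_0^T\Big(w^i+\frac{\theta_i^2+(1-\rho_i^2)p_i^2}2+\int_Eh(-q)\,d\nu_i\Big)V^i\,dt .
\end{aligned}
$$

By (8), the bracket equals $\gamma\theta_i\pi^{*,i}-\gamma\zeta_i$. Therefore

$$
e^{-\gamma(X^{\pi^*}_T-\Xi)}=e^{-\gamma x_0+Y(\zeta)}Z_T. \tag{20}
$$

By Girsanov's theorem the stock prices are $\mathbb Q$-local martingales. Hence every admissible $X^\pi$ is a $\mathbb Q$-supermartingale, and $X^{\pi^*}$ is a $\mathbb Q$-martingale. By (20) and Jensen's inequality,

$$
\mathbb E\,e^{-\gamma(X^\pi_T-\Xi)}=e^{-\gamma x_0+Y(\zeta)}\,\mathbb E^{\mathbb Q}e^{-\gamma(X^\pi_T-X^{\pi^*}_T)}\ge e^{-\gamma x_0+Y(\zeta)},
$$

with equality for $\pi=\pi^*$. ∎

Take $\theta=\rho=0$ and $\gamma=1$ in (20). For every nonnegative solution and every bounded $\zeta\le0$, we obtain

$$
\mathbb E\exp\Big(\int_0^T\zeta(T-t)^\top V_t\,dt\Big)=e^{Y(\zeta)}.
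$$

This determines the law of $V$ and completes the proof of Theorem 3.1.

### 5.5 Proof of Theorem 4.1

By Corollary 3.3, a solution exists exactly when $\eta(e)=K*\mu_e$ with $\mu_e\ge0$ and $\int\mu_e\,\nu(de)\le\Pi$ on $(0,\infty)$.

**Step 1** (*A common profile*). Here $\mu_e=x(e)\mu$, where $\varphi=K*\mu$. Since $\int x\,d\nu=\infty$, the inequality forces $\mu(0,\infty)=0$. Thus $\varphi=aK$ with $a>0$. Convolving (6) with $L$ gives, for a.e. $t$,

$$
\big(L*(V-V_0)\big)(t)=\int_0^t(\mu_0+DV)\,ds+\sigma\int_0^t\sqrt V\,dW+a\int_0^t\!\!\int_Ex\,d\widetilde N .
$$

If $V$ is locally bounded, the left side is continuous. The right side is càdlàg and has jumps almost surely, by (18) and because $\nu(x>0)=\infty$. This proves part 1.

**Step 2** (*Lifetimes*). For $s<\tau(e)$, the quantity $\mu_e[0,s]=(L*\eta(e))(s)$ lies between $x(e)s^{1-\alpha}/\Gamma(2-\alpha)$ and half of that number. Put $r=4^{-1/(1-\alpha)}$. For $t<\tau(e)$ it follows that

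$$
\mu_e(rt,t]\ge\frac{x(e)\,t^{1-\alpha}}{4\,\Gamma(2-\alpha)} .
$$

Integrating over $\{\tau>t\}$ and using $\Pi(rt,t]\le L(rt)$ gives (9).

**Step 3** (*The threshold*). By scaling, $\eta(x)=K*\mu_x$ with $\mu_x(dt)=xL(t)1_{t<x^b}\,dt$. The existence criterion reads

$$
c\int_{t^{1/b}}^1x^{-\beta}dx\le\frac\alpha t,\qquad 0<t<1 .
$$

This is (10), and the remaining assertions of part 3 follow.

**Step 4** (*Paths*). Fix $T$. In terms of Mittag-Leffler functions,

$$
\mathbb EV_t=V_0E_{\alpha,1}(Dt^\alpha)+\mu_0t^\alpha E_{\alpha,\alpha+1}(Dt^\alpha),
$$

which is continuous and positive.

After removal of the drift, the jump curves are bounded by $Cx$ on $[0,T]$. The Burkholder–Davis–Gundy inequality and its version for jumps [ACLP21, Lemma 2.1] give, for $p\ge1$,

$$
\operatorname*{ess\,sup}_{t\le T}\mathbb EV_t^{2p}\le C_p\Big(1+\operatorname*{ess\,sup}_{t\le T}\mathbb EV_t^p\Big).
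$$

By induction, all moments are bounded on $[0,T]$.

We now treat the three terms of (6). The increments of the Brownian convolution over a time $u$ are $O(u^H)$ in every $L^p$, so it has a continuous version. Their second moment is of exact order $u^{2H}$, because $\mathbb EV$ is bounded below. The drift term is continuous, with increments $O(u^\alpha)$ in $L^2$.

Write the jump term as $M_t-X_t$, where

$$
M_t=\int_0^t\!\!\int x\,d\widetilde N,\qquad X_t=\int_0^t\!\!\int\phi_x(t-s)\,\widetilde N(ds,dx),\qquad \phi_x(t)=x\big(1-J(t/x^b)\big)1_{t>0}.
$$

The process $M$ is a square-integrable càdlàg martingale.

For $t>1$ we have $|J'(t)|=\pi^{-1}\sin(\pi\alpha)\,t^{-1}(t-1)^{\alpha-1}$, so $J$ is $\alpha$-Hölder. Choose $\epsilon\in(0,\alpha]$ with $b\epsilon<2-\beta$. As $\phi_x$ is monotone with values in $[0,x]$,

$$
\sup_t|\phi_x(t+u)-\phi_x(t)|\le Cx\,(u/x^b)^\epsilon,\qquad \int_{\mathbb R}|\phi_x(t+u)-\phi_x(t)|\,dt\le xu .
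$$

It follows that

$$
\mathbb E|X_{t+u}-X_t|^2\le Cu^{1+\epsilon}\int_0^1x^{2-b\epsilon}\,\nu(dx)=C'u^{1+\epsilon}.
$$

By Kolmogorov's criterion, $X$ has a continuous version. Hence $V$ has a càdlàg version with $\Delta V=\Delta M$.

The increments of $M-X$ have second moment $O(u)=o(u^{2H})$, so $\mathbb E|V_{t+u}-V_t|^2\asymp u^{2H}$. Finally, the jumps are bounded. So $\sum_{t\le T}|\Delta V_t|^r$ is almost surely finite exactly when its compensator $\int_0^TV_t\,dt\int x^r\nu(dx)$ is finite. By (18), this means $r>\beta$. ∎

**Concluding remark.** The classification concerns time-homogeneous, square-integrable noise and weak solutions on $\mathbb R_+$. We do not treat the time-dependent volatility of volatility allowed in [DG26], and we make no claim about pathwise uniqueness.

## References

[ACLP21] E. Abi Jaber, C. Cuchiero, M. Larsson, S. Pulido. A weak solution theory for stochastic Volterra equations of convolution type. *Ann. Appl. Probab.* 31, 2021. arXiv:1909.01166.

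[AD21] F. Aichinger, S. Desmettre. Utility maximization in multivariate Volterra models. arXiv:2111.02191.

[AJ21] E. Abi Jaber. Weak existence and uniqueness for affine stochastic Volterra equations with $L^1$-kernels. *Bernoulli* 27, 2021.

[Alf25] A. Alfonsi. Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. arXiv:2302.07758.

[ALP19] E. Abi Jaber, M. Larsson, S. Pulido. Affine Volterra processes. *Ann. Appl. Probab.* 29, 2019.

[AS25] A. Alfonsi, G. Szulda. On non-negative solutions of stochastic Volterra equations with jumps and non-Lipschitz coefficients. arXiv:2402.19203.

[BLP24] A. Bondi, G. Livieri, S. Pulido. Affine Volterra processes with jumps. *Stochastic Process. Appl.* 168, 2024.

[BM96] P. Brémaud, L. Massoulié. Stability of nonlinear Hawkes processes. *Ann. Probab.* 24, 1996.

[CN81] Ph. Clément, J. A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. *SIAM J. Math. Anal.* 12, 1981.

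[DFS03] D. Duffie, D. Filipović, W. Schachermayer. Affine processes and applications in finance. *Ann. Appl. Probab.* 13, 2003.

[DG26] S. B. Dro, E. Gnabeyeu. Optimal Merton's problem under multivariate affine Volterra models with jumps. arXiv:2605.00688.

[DKS94] E. B. Dynkin, S. E. Kuznetsov, A. V. Skorokhod. Branching measure-valued processes. *Probab. Theory Related Fields* 99, 1994.

[GJR18] J. Gatheral, T. Jaisson, M. Rosenbaum. Volatility is rough. *Quant. Finance* 18, 2018.

[GK19] J. Gatheral, M. Keller-Ressel. Affine forward variance models. *Finance Stoch.* 23, 2019.

[GLS90] G. Gripenberg, S.-O. Londen, O. Staffans. *Volterra Integral and Functional Equations.* Cambridge University Press, 1990.

[Gna26] E. Gnabeyeu. On utility maximization under multivariate fake stationary affine Volterra models. arXiv:2603.11046.

[HW21] B. Han, H. Y. Wong. Merton's portfolio problem under Volterra Heston model. *Finance Res. Lett.* 39, 2021.

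[JR16] T. Jaisson, M. Rosenbaum. Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. *Ann. Appl. Probab.* 26, 2016.

[JS03] J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* 2nd ed., Springer, 2003.

[KK26] S. Karbach, T. K. Kloster. Affine pure-jump Volterra fields. arXiv:2609.31102.

[KW71] K. Kawazu, S. Watanabe. Branching processes with immigration and related limit theorems. *Theory Probab. Appl.* 16, 1971.

[Mer69] R. C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. *Rev. Econom. Statist.* 51, 1969.

[PZ24] T. Pace, G. Žitković. Convergence of nonhomogeneous Hawkes processes and Feller random measures. arXiv:2412.15999.

[SSV12] R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions.* 2nd ed., De Gruyter, 2012.

[Tit26] E. C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc.* 25, 1926.

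[TT11] V. Todorov, G. Tauchen. Volatility jumps. *J. Bus. Econom. Statist.* 29, 2011.

[Xu24a] W. Xu. Stochastic Volterra equations for the local times of spectrally positive stable processes. *Ann. Appl. Probab.* 34, 2024.

[Xu24b] W. Xu. Scaling limit theorems for multivariate Hawkes processes and stochastic Volterra equations with measure kernel. arXiv:2412.14459.

## Appendix A. Global solvability of the Riccati–Volterra system

**Proposition A.1.** *Suppose that Assumption 2.1(i) and (b) hold. Let $f:[0,T]\to\mathbb R^d_+$ be bounded and Borel, and let $F_i(p)=b_ip+c_ip^2$ with $b_i\in\mathbb R$ and $c_i\ge0$. Then the system*

$$
w^i=f^i-F_i(p_i)-\int_Eh(-q(e,\cdot))\,\nu_i(de),\qquad p_i=w^\top*K_i,\qquad q(e,\cdot)=w^\top*\eta(e),
$$

*has a unique bounded solution such that $p_i\ge0$ for all $i$ and $q(e,\cdot)\ge0$ for $\nu$-a.e. $e$.*

*Proof.* **Step 1** (*Approximation*). For fixed $n$, consider

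$$
z^i=f^i+\big(np_i-F_i(p_i)\big)^++\int_{E_n}(1-e^{-q})\,d\nu_i,\qquad p_i=z^\top*U_n*K_i,\quad q=z^\top*U_n*\eta .
$$

By (2), the right side maps nonnegative bounded functions $z$ to nonnegative bounded functions. Its nonlinearities are Lipschitz on $\mathbb R_+$, and its kernels are integrable. Picard iteration gives a bounded solution $z\ge0$.

The function $w_n^\top=z^\top*U_n$ then satisfies

$$
w_n^i=f^i-\min\{F_i(p_i),np_i\}-\int_{E_n}h(-q)\,d\nu_i,\qquad p_i=w_n^\top*K_i\ge0,\quad q=w_n^\top*\eta\ge0 .
$$

**Step 2** (*Uniform bounds and limit*). Recall from (15) that $K_i,\eta\ge0$. Hence $w_n^i\le f^i+|b_i|\,(w_n^+)^\top*K_i$, and Gronwall's lemma bounds $w_n^+$ uniformly in $n$. It follows that

$$
0\le p_i\le C,\qquad 0\le q(e,\cdot)\le C\|\eta(e)\|_{L^1[0,T]}.
$$

Since $h(-q)\le q^2/2$, the functions $w_n$ are also uniformly bounded below. For large $n$ the minimum equals $F_i(p_i)$.

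Take a weak-$*$ limit point $w$ in $L^\infty[0,T]$. Along the subsequence, $p_i$ and $q$ converge pointwise. By dominated convergence, $w$ solves the system after modification on a null set.

**Step 3** (*Uniqueness*). For $q,q'\ge0$ we have $|h(-q)-h(-q')|\le\max(q,q')\,|q-q'|$. By the Cauchy–Schwarz inequality in $e$, two solutions satisfy $|w-w'|\le C\,k*|w-w'|$. Gronwall's lemma gives $w=w'$. ∎
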